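# Exponential Oscillation of the Carlini–Wagner Attack on Linear Softmax Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dou, Osher and Wang showed that, on a linear layer followed by softmax, the Carlini–Wagner $L_2$ (CW-L2) attack with a small multiplier $c$ raises the probability ratio between the target and the original label. We study how far this extends as $c$ grows. The ratio never falls below its initial value, but it can be exponentially far from monotone. With $k$ classes, the worst-case total variation of the log-ratio is $2^{\Theta(k)}$, in units of the largest change that a perturbation of the final size could cause. With $n$ pixels it is $(ek/d)^{\Theta(d)}$, where $d=\min(k,n)$. We also describe, up to a factor of 4, all possible behaviors of an irrelevant label. The construction shows that the regularization path of a support vector machine, known to have exponentially many pieces in the worst case, can be exponentially long.

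## 1. Introduction

Small perturbations of an image can change the label that a neural net assigns to it [15, 10]. The CW-L2 attack [5] looks for such a perturbation by minimizing its squared norm plus $c$ times a margin loss, and the attacker searches over $c$. Linear classifiers are a standard test case for attacks [11, 14], and CW-L2 has also been analyzed for tropical last layers [12]. For a linear softmax net, Dou, Osher and Wang [6, Section 5] proved that CW-L2 raises the odds of the target against the original label when $c$ is below an explicit threshold. They observed that the odds of a third, *irrelevant* label may move either way. Below their threshold, the perturbation moves along a straight line as $c$ varies.

For general $c$, the perturbation traces the regularization path of a piecewise linear convex function. Such paths are known to have exponentially many linear pieces in several settings. Fathi [7] treated symmetric positive definite complementarity problems, Gärtner, Jaggi and Maria [8] support vector machines (SVM), and Mairal and Yu [13] the Lasso. A count of pieces gives no lower bound on how much the solution moves, and approximate paths are often far simpler [9, 13]. Torralba [16] and Bolte and Pauwels [4] constructed convex functions in the plane whose regularization paths have infinite length. These functions are not polyhedral. In the plane, $k$ classes allow a relative length of only $O(k)$, by Theorem 3.1 below.

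In this paper we bound the movement itself. Let $\Lambda(k,n)$ be the supremum, over nets with $k$ classes and $n$ pixels, of the normalized total variation in $c$ of the log-odds of the target (Section 2). For $k\ge2$, $n\ge3$ and $d=\min(k,n)$, we prove
$$\frac16\Big(\frac{ek}{d}\Big)^{d/80}\le\Lambda(k,n)\le\Big(\frac{ek}{d}\Big)^{d/2}.$$
The same bounds hold for the worst-case length of the path divided by the norm of the final perturbation. To our knowledge, no superpolynomial lower bound on this relative length was known, for CW-L2 or for the SVM. It follows that tracking the attack to relative accuracy $\epsilon$ for all $c$ takes $\Theta(\epsilon^{-2})$ pieces in the worst case, already with $O(\log(1/\epsilon))$ classes.

Section 2 sets up the attack. Section 3 establishes what holds for every $c$ and treats irrelevant labels. Section 4 contains the main construction. A small numerical example and concluding remarks follow.

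## 2. The CW-L2 Attack

Consider the net
$$\hat y=\operatorname{softmax}(Z(x)),\qquad Z(x)=Wx+\beta,$$
where $W$ has rows $w_1,\dots,w_k\in\mathbb R^n$. The net of [6] is *bias-free*, meaning $\beta=0$. Fix an image $x$ with a unique top label $y$, and a target $t\ne y$. Put
$$g(\delta)=\max_{1\le j\le k}(Z_j-Z_t)(x+\delta)\ \ge 0 .$$
As in [6], we drop the box constraint on pixels; Lemma 4.4 shows that our lower bounds survive it. For $c\ge0$ the attack returns
$$\delta(c)=\arg\min_\delta\ \|\delta\|^2+c\,g(\delta).\tag{2.1}$$
The minimizer is unique by strong convexity.

Let $s_*=\min g$. For $s\ge s_*$, let $\pi(s)$ be the point of least norm in the polyhedron $K_s=\{g\le s\}$. The *final perturbation* is $\delta^*=\pi(s_*)$, and we assume $\delta^*\neq0$. In all our examples $s_*=0$, so $\delta^*$ is the smallest perturbation that makes $t$ a top label.

**Lemma 2.1.** *The function $s(c)=g(\delta(c))$ is nonincreasing and takes every value in $[s_*,g(0)]$. Moreover, $\delta(c)=\pi(s(c))$.*

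*Proof.* Adding the optimality inequalities for $c$ and $c'$ gives $(c'-c)(s(c')-s(c))\le0$. A shorter point of $K_{s(c)}$ would improve (2.1), so $\delta(c)=\pi(s(c))$.

Let $s_*\le s<g(0)$. The optimality conditions for $\pi(s)$ give
$$\pi(s)=\sum_j\lambda_j(w_t-w_j),\qquad\lambda_j\ge0,\tag{2.2}$$
with the sum over labels satisfying $(Z_j-Z_t)(x+\pi(s))=s$. Since $\pi(s)\ne0$, such a label exists, so $g(\pi(s))=s$. For $c=2\sum_j\lambda_j$ we have $-2\pi(s)\in c\,\partial g(\pi(s))$, and hence $\pi(s)=\delta(c)$. ∎

The attack changes $\ln(\hat y_j/\hat y_y)$ by $\langle w_j-w_y,\delta(c)\rangle$. For $w_j\ne w_y$, we divide by the largest change that a perturbation of norm $\|\delta^*\|$ could cause:
$$\varphi_j(c)=\frac{\langle w_j-w_y,\delta(c)\rangle}{\|w_j-w_y\|\,\|\delta^*\|}.$$
Thus rescaling the weights cannot inflate the variation of $\varphi_j$. We define $\Lambda(k,n)$ as the supremum of the total variation of $\varphi_t$ on $[0,\infty)$, over all bias-free nets with $k$ classes and $n$ pixels, all images and all targets.

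In our constructions $x=0$ and $Z_t\equiv0$, and the label $y$ is added after the other classes.

**Lemma 2.2.** *Suppose $x=0$ and $Z_t\equiv0$. Let $F$ be a finite set, and let $\langle a,\delta\rangle>0$ for all $\delta\in F$. One can add a class $y$ that is the unique top label at $x$, with $w_t-w_y$ a positive multiple of $a$, without removing any point of $F$ from any $K_s$.*

*Proof.* Take $Z_y(\delta)=G-L\langle a,\delta\rangle$. Choose $G$ above all other logits at $0$, and then $L$ so large that $Z_y\le0$ on $F$. ∎

Adding a class only shrinks $K_s$. So $\pi(s)$ is unchanged whenever it belongs to $F$.

## 3. Analysis of the CW-L2 Attack for All Multipliers

### 3.1. Task 1. Bounding the movement of the attack

Parts (a) and (b) of the next theorem are standard arguments for proximal maps.

**Theorem 3.1.**

(a) *For every $c>0$, the attack raises $\ln(\hat y_t/\hat y_y)$ by at least $\|\delta(c)\|^2/c$.*

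(b) *For $0\le c<c'$,*
$$\|\delta(c')-\delta(c)\|^2\le\frac{c'-c}{c'+c}\Big(\|\delta(c')\|^2-\|\delta(c)\|^2\Big).\tag{3.1}$$

(c) *The path $c\mapsto\delta(c)$ has length at most $\sqrt M\,\|\delta^*\|$, where $M=\sum_{i=1}^{n}\binom{k-1}{i}$. Its part over $[c_0,c_1]$ has length at most $\sqrt{\tfrac12\ln(c_1/c_0)}\,\|\delta^*\|$.*

*Proof.* (a) Comparing $\delta(c)$ with $0$ in (2.1) gives
$$(Z_y-Z_t)(x+\delta(c))\le g(\delta(c))\le g(0)-\|\delta(c)\|^2/c,$$
and $g(0)=(Z_y-Z_t)(x)$.

(b) The case $c=0$ is an equality. Otherwise write $\delta=\delta(c)$ and $\delta'=\delta(c')$. The vectors $-2\delta/c$ and $-2\delta'/c'$ are subgradients of $g$ at $\delta$ and $\delta'$. By monotonicity, $\langle c'\delta-c\delta',\delta'-\delta\rangle\ge0$. Now substitute
$$2(c'\delta-c\delta')=(c'-c)(\delta'+\delta)-(c'+c)(\delta'-\delta).$$

(c) By (3.1), the squared increments of the path along any increasing sequence of multipliers sum to at most $\|\delta^*\|^2$.

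By Carathéodory's theorem, the sum in (2.2) can be restricted to a nonempty set $I$ of labels for which the vectors $w_t-w_j$ are linearly independent. There are at most $M$ such sets. For fixed $I$, the equalities $Z_j-Z_t=s$, $j\in I$, determine $(\lambda_j)_{j\in I}$ as an affine function of $s$. The levels at which these multipliers are nonnegative and the resulting point lies in $K_s$ form a closed interval. On this interval $\pi$ is affine. Hence the path has at most $M$ segments, and the Cauchy–Schwarz inequality gives the first bound.

For the second bound, insert $(c'-c)/(c'+c)\le\frac12\ln(c'/c)$ into (3.1), and apply the Cauchy–Schwarz inequality to any partition of $[c_0,c_1]$. ∎

Part (a) removes the restriction on $c$ in [6]. Part (c) gives $\Lambda(k,n)\le\sqrt M$.

### 3.2. Task 2. Prescribing the irrelevant labels

By (3.1), the squared distance between two points of the path is at most the increase in squared norm. This is essentially the only constraint on the points that the attack visits. The proof is in the manner of Afriat's construction of utility functions [1].

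**Theorem 3.2.** *Let $\delta_1,\dots,\delta_N\in\mathbb R^n$ be nonzero and satisfy*
$$\|\delta_j-\delta_i\|^2<\|\delta_j\|^2-\|\delta_i\|^2\qquad(i<j).\tag{3.2}$$
*Let $\langle a,\delta_i\rangle>0$ for all $i$; for instance, $a=\delta_1$. Then there are a net with $N+2$ classes and multipliers $c_1<\dots<c_N$ such that $\delta(c_i)=\delta_i$, $\delta^*=\delta_N$, and $w_t-w_y$ is a positive multiple of $a$.*

*Proof.* Condition (3.2) says that $\langle\delta_i,\delta_j-\delta_i\rangle>0$ for $i<j$. Let $\gamma>0$ be a lower bound for these numbers. Choose $B>1$ with $B\ge1+\langle\delta_j,\delta_j-\delta_i\rangle/\gamma$ for all $i,j$. Set $x=0$, $Z_t\equiv0$, and
$$Z_j(\delta)=B^{N-j}\Big(1+\frac{\langle\delta_j,\delta_j-\delta\rangle}{\gamma}\Big)-1,\qquad s_j=B^{N-j}-1 .$$
At $\delta_i$ we have $Z_j\le-1$ for $j<i$, $Z_i=s_i$, and $Z_j\le B^{N-j+1}-1\le s_i$ for $j>i$. Thus $\delta_i\in K_{s_i}$.

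The set $K_{s_i}$ lies in the half-space $\{Z_i\le s_i\}$, whose shortest point is $\delta_i$. So $\pi(s_i)=\delta_i$. Since $s_N=0$, Lemmas 2.2 and 2.1 finish the proof. ∎

The *2-variation* of a sequence $f_0,\dots,f_N$ is the maximum of $\big(\sum_r(f_{i_{r+1}}-f_{i_r})^2\big)^{1/2}$ over increasing index sequences.

**Corollary 3.3.** *Let $f_0=0$. If $f_i=\varphi_j(c_i)$ for some label $j$ and multipliers $c_1<\dots<c_N$, then $f$ has 2-variation at most $1$. Conversely, every such sequence of 2-variation at most $1/4$ occurs for an irrelevant label of a net with two pixels and $N+3$ classes.*

*Proof.* The first claim follows from (3.1).

For the converse, put $v_i=4f_i$, so that $|v_i|\le1$. Let $\omega_i$ be $i/N$ plus the squared 2-variation of $v_0,\dots,v_i$. Then $0\le\omega_i\le2$. Writing $\Delta$ for the increment from an index to any later one, we have $(\Delta v)^2<\Delta\omega$. Define
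$$u_i=\big(16-2(\omega_N-\omega_i)-v_i^2\big)^{1/2}\ge\sqrt{11},\qquad\delta_i=(u_i,v_i).$$
Then $|\Delta u|\le(\Delta\omega+|\Delta v|)/\sqrt{11}$, so $(\Delta u)^2\le\frac6{11}\Delta\omega$. Hence $\|\Delta\delta\|^2<2\Delta\omega=\Delta(\|\delta\|^2)$, which is (3.2).

Apply Theorem 3.2 with $a=(1,0)$. Add a label $j$ with row $w_y+(0,1)$ and a bias so negative that $Z_j<0$ at $0,\delta_1,\dots,\delta_N$. Since $\|\delta_N\|=4$, we get $\varphi_j(c_i)=f_i$. ∎

**Remark 3.4.** Let $f$ alternate between $0$ and $1/(4\sqrt N)$. Use $a=(\tau,1)$ with $\tau\downarrow0$, and omit the label $j$. This gives two-pixel nets with $k=N+2$ classes in which the variation of $\varphi_t$ is at least $\sqrt{k-2}/4-o(1)$. Here each swing costs one class.

## 4. Exponential Oscillation of the Target Odds

We now obtain $N$ swings from $O(\log N)$ classes.

**Theorem 4.1.** *Let $b\ge2$ and $m\ge1$ be integers, and let $N=b^m$. There are a bias-free net with $4bm+5$ classes and $4m+4$ pixels, an image, a target, and multipliers $c_1<\dots<c_{2N}$ such that*
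$$(-1)^i\big(\varphi_t(c_{i+1})-\varphi_t(c_i)\big)>\frac1{9\sqrt N}\qquad(1\le i<2N).\tag{4.1}$$
*In particular, the total variation of $\varphi_t$ exceeds $\sqrt N/6$.*

By Corollary 3.3, the size of these swings is optimal up to a constant, whatever the number of classes.

The difficulty is visible in (3.1). Up to constants, most of the swings need their own dyadic scale of $c$ and an equal share of the growth of $\|\delta\|^2$. We arrange this with two recursions. A forward recursion reads $m$ digits off the order of magnitude of the level $s$. It is a hyperbolic analogue of the folding of Ben-Tal and Nemirovski [3], and is close to the linear programs of Allamigeon, Benchimol, Gaubert and Joswig [2]. A backward recursion then assembles those digits into a number in $[0,1]$, which makes the contributions of all scales comparable.

### 4.1. Case 1. A linear layer with a bias

Define constants
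$$T_m=16,\qquad T_{l-1}=T_l^{\,4b+2},\qquad A_l=T_l^2 .$$
Note that $T_l\ge16(2b)^{m-l}$. For $s\ge0$, put $p_0=s$ and $q_0=1$. For $l=1,\dots,m$, let
$$p_l=\min_{1\le r\le b}\big(A_l^{r}q_{l-1}+A_l^{-r}p_{l-1}\big),\qquad
q_l=\min_{1\le r\le b}\big(A_l^{r}q_{l-1}+A_l^{-r-1}p_{l-1}\big).\tag{4.2}$$
Next put $H_m^+=q_m/4$ and $H_m^-=p_m/8$. For $l=m,\dots,1$, let
$$H^\pm_{l-1}=\frac1b\min_{1\le r\le b}\big((r-1)q_{l-1}+A_l^{-r}H_l^\pm\big).\tag{4.3}$$
The minima are over integers $r$. All coefficients in (4.2) and (4.3) are nonnegative.

**Lemma 4.2.** *There are levels $T_0\ge s_1>\dots>s_{2N}\ge2$ at which $H_0^\pm\in[0,1]$ and*
$$H_0^--H_0^+\in\Big[\frac1{4N},\frac1{3N}\Big]\ \text{ for odd } i,\qquad H_0^--H_0^+=0\ \text{ for even } i.$$

*Proof.* **Choice of the levels.** We assign a level to each word $(r_1,\dots,r_m,z)\in\{1,\dots,b\}^m\times\{2,4\}$. Start with $z_m=z$. Given $z_l\in[2,T_l]$, define $\rho_l$ and $z_{l-1}$ by
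$$\frac{1+\rho_l}{1+\rho_l/A_l}=z_l,\qquad z_{l-1}=A_l^{2r_l}\rho_l .$$
The fraction increases with $\rho_l$. It is below $2$ at $\rho_l=1$ and at least $T_l$ at $\rho_l=2T_l$. Thus $1<\rho_l\le2T_l\le A_l$, and $2\le z_{l-1}\le A_l^{2b+1}=T_{l-1}$.

The level of the word is $s=z_0$. Since $1<\rho_l\le A_l$, it increases strictly with the lexicographic order of the word. So when the $2N$ levels are listed in decreasing order, $z=4$ at odd positions and $z=2$ at even positions.

**The forward recursion.** Fix a word, and put $\kappa_l=1+\rho_l/A_l$. Then
$$0<\kappa_l-1\le\frac2{T_l}\le\frac18(2b)^{-(m-l)},\qquad 1\le\prod_l\kappa_l\le e^{1/4}<\frac43.\tag{4.4}$$
We claim that
$$p_l/q_l=z_l,\qquad q_l=A_l^{r_l}\kappa_l\,q_{l-1}.\tag{4.5}$$
Assume $p_{l-1}/q_{l-1}=z_{l-1}$, which holds for $l=1$. Write $A=A_l$ and $r=r_l+\nu$. The terms in (4.2) are
$$A^{r_l}q_{l-1}\,(A^\nu+A^{-\nu}\zeta),$$
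with $\zeta=\rho_l$ for $p_l$ and $\zeta=\rho_l/A$ for $q_l$. In both cases $1/A\le\zeta\le A$.

The bracket is convex in $\nu$. Its values at $\nu=1$ and $\nu=-1$ exceed its value at $0$ by $(A-1)(1-\zeta/A)\ge0$ and $(A-1)(\zeta-1/A)\ge0$, respectively. So both minima occur at $r=r_l$, which gives (4.5).

**The backward recursion.** For either sign, put $h_l=H^\pm_l/q_l$ and $j=m-l$. We show by induction on $j$ that
$$\tfrac14b^{-j}\le h_l\le1-\tfrac14b^{-j}(1+2^{-j}).\tag{4.6}$$
For $j=0$ this holds because $h_m\in\{1/4,1/2\}$. Assume it for some $l\ge1$. By (4.4),
$$\tfrac14b^{-j}\le\kappa_lh_l\le h_l+(\kappa_l-1)\le1-\tfrac14b^{-j}(1+2^{-j-1}).\tag{4.7}$$
By (4.3) and (4.5), $b\,h_{l-1}$ is the minimum over $r\in\{1,\dots,b\}$ of the convex function
$$\psi(r)=r-1+A_l^{\,r_l-r}\kappa_lh_l .$$
From (4.7) and $A_l-1\ge16b^j$ we obtain
$$\psi(r_l+1)-\psi(r_l)\ge1-\kappa_lh_l\ge0,\qquad \psi(r_l-1)-\psi(r_l)=(A_l-1)\kappa_lh_l-1\ge0 .$$
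The minimum is therefore at $r_l$, and
$$h_{l-1}=\frac{r_l-1+\kappa_lh_l}{b}.\tag{4.8}$$
Together with (4.7), this proves (4.6) for $l-1$. In particular, $H_0^\pm\in[0,1]$.

Both signs obey (4.8) with the same $r_l$ and $\kappa_l$. Subtracting gives
$$H_0^--H_0^+=\frac{\prod_l\kappa_l}{N}\Big(\frac z8-\frac14\Big),$$
and (4.4) completes the proof. ∎

Next we amplify this difference of order $1/N$ into a movement of order $1/\sqrt N$. Let $\theta=1/(2\sqrt N)$, and consider the nearly flat wedge
$$u+\theta v\ge2-H_0^+,\qquad u-\theta v\ge2-H_0^- .\tag{4.9}$$
At level $s_i$ its vertex is
$$u_i=2-\tfrac12(H_0^++H_0^-)\in[1,2],\qquad v_i=\sqrt N\,(H_0^--H_0^+).$$
By Lemma 4.2,
$$v_i\in\Big[\frac1{4\sqrt N},\frac1{3\sqrt N}\Big]\ \text{ for odd } i,\qquad v_i=0\ \text{ for even } i.\tag{4.10}$$
Since $|v_i|\le\theta u_i$, the vertex is a nonnegative combination of the normals $(1,\pm\theta)$. It is therefore the shortest point of the wedge.

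We now define the net. Regard
$$\xi=(p_0,\dots,p_m,\ q_1,\dots,q_m,\ H_0^\pm,\dots,H_{m-1}^\pm)\in\mathbb R^{4m+1}$$
as free variables, keeping the abbreviations $q_0=1$, $H_m^+=q_m/4$ and $H_m^-=p_m/8$. Replace each equation in (4.2) and (4.3) by the $b$ inequalities stating that its left side is at most each term of the minimum. Together with (4.9), this gives $4bm+2$ affine inequalities $\ell_\alpha(u,v,\xi)\le0$.

Let $\eta>0$ be small. Take $x=0\in\mathbb R^{4m+3}$, write a perturbation as $\delta=(u,v,\eta\xi)$, and define the logits
$$Z_t=0,\qquad Z_0=p_0,\qquad Z_\alpha=\ell_\alpha(u,v,\xi)/\eta .$$
These are affine in $\delta$. For $s\ge0$,
$$K_s=\{\,p_0\le s,\ \ \ell_\alpha\le\eta s\text{ for all }\alpha\,\}.$$

**Lemma 4.3.** *The point $(2,0,0)$ lies in $K_0$. For each $i$, the first two coordinates of $\pi(s_i)$ tend to $(u_i,v_i)$ as $\eta\to0$.*

*Proof.* The choice $u=2$, $v=0$, $\xi=0$ satisfies every inequality $\ell_\alpha\le0$, which proves the first claim.

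Let $\xi_i$ be the vector computed by (4.2) and (4.3) at level $s_i$. Then $(u_i,v_i,\eta\xi_i)\in K_{s_i}$, so
$$\limsup_{\eta\to0}\|\pi(s_i)\|\le\|(u_i,v_i)\| .$$
Conversely, take any point of $K_{s_i}$. The coefficients in the recursions are nonnegative. Induction, first along (4.2) and then along (4.3), shows that each coordinate of $\xi$ is at most the corresponding coordinate of $\xi_i$ plus $O(\eta)$. The implied constant depends only on $b$ and $m$. Hence $(u,v)$ satisfies the inequalities of the wedge at level $s_i$ up to $O(\eta)$.

Every limit point of the first two coordinates of $\pi(s_i)$ thus lies in that wedge and is no longer than its shortest point. So it equals $(u_i,v_i)$. ∎

Let $\tau=1/(100\sqrt N)$ and $a=(\tau,1,0,\dots,0)$. For small $\eta$, the vector $a$ has positive inner product with $(2,0,0)$ and with every $\pi(s_i)$. Add the label $y$ by Lemma 2.2. The net now has $4bm+5$ classes, the points $\pi(s_i)$ are unchanged, and $\|\delta^*\|\le2$.

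Lemma 2.1 gives $c_1<\dots<c_{2N}$ with $\delta(c_i)=\pi(s_i)$. By (4.10) and $|u_{i+1}-u_i|\le1$,
$$(-1)^i\langle a,\delta(c_{i+1})-\delta(c_i)\rangle\ge\frac1{4\sqrt N}-\tau-o(1)=\frac{0.24}{\sqrt N}-o(1).$$
Dividing by $\|a\|\,\|\delta^*\|<2.01$ proves (4.1) for small $\eta$. It remains to remove the bias.

### 4.2. Case 2. A linear layer without a bias

**Lemma 4.4.** *Consider a net with $s_*=0$, and finitely many levels $s\ge0$. There is a bias-free net with one more pixel, and with the same logits at its image, whose rows and whose points $\pi(s)$ at these levels are arbitrarily close to the original ones padded by a zero. After a rescaling of the input, the image and all its attacked versions lie in the unit box.*

*Proof.* Let $D=\|\delta^*\|$ and let $X\ge D$ be large. Take the image $x'=(D,\dots,D,X)$ and the rows
$$w_j'=\Big(w_j,\ \frac{Z_j(x)-D\sum_iw_{ji}}{X}\Big).$$
The new logits at $x'+(\delta,\zeta)$ are $Z_j(x+\delta)+O(|\zeta|/X)$.

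The point $(\pi(s),0)$ is feasible at level $s$, so the new shortest point has norm at most $\|\pi(s)\|\le D$. Its $\delta$-part then satisfies the old constraints up to $O(1/X)$. By uniqueness of $\pi(s)$, the new shortest point tends to $(\pi(s),0)$ as $X\to\infty$.

All attacked images lie in $[0,X+D]^{n+1}$. Dividing the input by $X+D$ and multiplying the weights by $X+D$ only rescales $\delta$ and $c$. ∎

Apply the lemma at the levels $0,s_1,\dots,s_{2N}$. The strict inequalities (4.1) persist. Finally, $(2N-1)/(9\sqrt N)\ge\sqrt N/6$ for $N\ge2$. This completes the proof of Theorem 4.1. ∎

### 4.3. Case 3. Any number of classes and pixels

**Theorem 4.5.** *Let $k\ge2$, $n\ge3$ and $d=\min(k,n)$. Then*
$$\frac16\Big(\frac{ek}d\Big)^{d/80}\le\Lambda(k,n)\le\Big(\frac{ek}d\Big)^{d/2}.$$
*If $n\ge k/2+2$, then $2^{k/16}/11\le\Lambda(k,n)\le2^{(k-1)/2}$. The same bounds hold for the supremum of the path length divided by $\|\delta^*\|$.*

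*Proof.* The variation of $\varphi_t$ is at most the path length divided by $\|\delta^*\|$. The upper bounds thus follow from Theorem 3.1(c), since $M\le\min\{(ek/d)^d,2^{k-1}\}$.

For the lower bounds, note that $\Lambda$ is nondecreasing in both arguments. Indeed, pixels of weight zero and classes with row $(w_y+w_t)/2$ do not affect the attack. A two-class net gives $\Lambda\ge1$.

Suppose $d\ge20$. Take $m=\lfloor d/20\rfloor\ge d/40$ and $b=\lfloor(k-5)/(4m)\rfloor$. Then $4m+4\le n$ and $b\ge3.75\,k/d-1\ge ek/d$. Theorem 4.1 gives $\Lambda\ge b^{m/2}/6\ge\frac16(ek/d)^{d/80}$.

Suppose $d<20$. Remark 3.4 and Lemma 4.4 give
$$\Lambda\ge\max\{1,\sqrt{k-2}/4\}\ge\tfrac16(ek/2)^{1/4}\ge\tfrac16(ek/d)^{d/80}.$$

Finally, let $n\ge k/2+2$. For $k\le12$ we have $2^{k/16}/11<1$. For $k\ge13$, take $b=2$ and $m=\lfloor(k-5)/8\rfloor\ge(k-12)/8$. Then $2^{m/2}/6>2^{k/16}/11$. ∎

**Corollary 4.6.** *Let $0<\epsilon\le1/26$. For every net, some piecewise constant function of $c$ with at most $1+\epsilon^{-2}$ pieces stays within $\epsilon\|\delta^*\|$ of $\delta(c)$. For some net with at most $16\log_2(1/\epsilon)$ classes, every piecewise linear function with this accuracy has at least $\epsilon^{-2}/648$ pieces.*

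*Proof.* For the upper bound, group the multipliers by the integer part of $\|\delta(c)\|^2/(\epsilon\|\delta^*\|)^2$ and use (3.1).

For the lower bound, use Theorem 4.1 with the largest $N=2^m$ satisfying $1/(9\sqrt N)>2\epsilon$. The component of the approximation along $w_t-w_y$ must alternately fall and rise at $c_1,\dots,c_{2N}$. Each linear piece therefore contains at most two of these multipliers. So there are at least $N\ge\epsilon^{-2}/648$ pieces. ∎

**Remark 4.7.** The bound of Theorem 3.1(c) in terms of the range of $c$ is also sharp up to a constant. In Theorem 4.1, comparing $\delta(c_{2N})$ with $\delta^*$ in (2.1) gives $c_{2N}\le\|\delta^*\|^2/2$. Comparing $\delta(c_2)$ with $\delta(c_1)$, and using (3.1) and (4.1), gives $c_2T_0\ge\|\delta^*\|^2/(81N)$. Hence $c_{2N}/c_2\le41NT_0$. For $m=1$ this means $\ln(c_{2N}/c_2)=O(N)$, while the variation of $\varphi_t$ on $[c_2,c_{2N}]$ is at least $\sqrt N/9$.

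### 4.4. Remark on support vector machines

Absorbing the labels into the data points $x_i$, the soft-margin SVM is
$$w(C)=\arg\min_w\ \|w\|^2+C\sum_i\big(1-\langle x_i,w\rangle\big)_+ .$$

**Corollary 4.8.** *For each $k\ge13$ there are $k+1$ data points whose path $w(C)$ has length at least $\frac1{11}2^{k/16}\sup_C\|w(C)\|$.*

*Proof.* Take the net with $b=2$ from the proof of Theorem 4.5. Write $(Z_j-Z_t)(x+\delta)=\gamma_j-\langle a_j,\delta\rangle$ for all $k$ labels, including $t$. Fix $\mu>0$ with $|\mu\gamma_j|\le1/3$ for all $j$. For small $\omega>0$, use the points
$$x_j=\frac{(\mu a_j,\ 1/\omega)}{1+\mu\gamma_j},\qquad x_0=\Big(0,-\frac1{2\omega}\Big).$$
At $w=(\delta,\omega(1+\sigma))$, the hinge losses sum to
$$\Big(\frac{3+\sigma}2\Big)_++\sum_j\frac{\big(\mu(\gamma_j-\langle a_j,\delta\rangle)-\sigma\big)_+}{1+\mu\gamma_j}.$$
The slope in $\sigma$ is at most $\frac12-\frac34$ for $\sigma<\mu g(\delta)$, and equals $\frac12$ for $\sigma>\mu g(\delta)$. So the minimum over $\sigma$ is $(3+\mu g(\delta))/2$.

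For $C=2c/\mu$, the SVM objective is therefore at least
$$\|\delta\|^2+c\,g(\delta)+\omega^2(1+\sigma)^2+3C/2,$$
with equality at $\sigma=\mu g(\delta)$. Strong convexity of (2.1) gives $w(2c_i/\mu)\to(\delta(c_i),0)$ as $\omega\to0$.

The point $(\delta^*,\omega)$ minimizes the total hinge loss, so $\|w(C)\|^2\le\|\delta^*\|^2+\omega^2$ for all $C$. The claim follows from (4.1) for small $\omega$. ∎

An unpenalized intercept can be allowed by using each $x_i$ with label $+1$ and $-x_i$ with label $-1$. This doubles the data, and by symmetry and convexity the intercept $0$ is optimal.

## 5. A Numerical Example

Monotonicity in $c$ already fails with four classes. Take $x=0\in\mathbb R^2$, $\delta=(u,v)$, and
$$Z_t=0,\qquad Z_y=10-4u-12v,\qquad Z_1=9-3u-3v,\qquad Z_2=3-u .$$
The values below are exact, and can be checked from $-2\delta\in c\,\partial g(\delta)$.

| $c$ | $\delta(c)$ | $(Z_y,Z_1,Z_2)$ | $\ln(\hat y_t/\hat y_y)$ |
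|---|---|---|---|
| $0$ | $(0,0)$ | $(10,9,3)$ | $-10$ |
| $2/3$ | $(1,1)$ | $(-6,3,2)$ | $6$ |
| $6$ | $(3,0)$ | $(-2,0,0)$ | $2$ |

Raising $c$ from $2/3$ to $6$ divides the odds of the target by $e^4$, because the attack turns to suppress an irrelevant label.

## 6. Concluding Remarks

The guarantee of [6], that CW-L2 raises the odds of the target above their initial value, holds for every multiplier. It cannot be strengthened to monotonicity in the multiplier, or even to a subexponential bound on the normalized total variation. What holds independently of the number of classes is a bound on the 2-variation, and up to a constant this is the only restriction on an irrelevant label.

Our results concern exact minimizers of (2.1) and are worst-case. The multipliers in Theorem 4.1 span a doubly exponential range, which Theorem 3.1(c) shows to be unavoidable. We have not determined the base of the exponential growth, which lies between $2^{1/16}$ and $2^{1/2}$.
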